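\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{prop}{\indent{\sc Proposition}}
\newtheorem{rmk}{\indent{\sc Remark}}
\newtheorem{thm}{\indent{\sc Theorem}}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\fin}{\tfrac{i}{n}}
\newcommand{\fini}{\tfrac{i+1}{n}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{An elementary proof of the Langevin type limit for Adaptive MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Adaptive Markov Chain Monte Carlo (AMCMC) algorithm tunes its proposal distribution while it runs. Basak and Biswas \cite{BB} showed that a Metropolis chain whose scale rises after an acceptance and falls after a rejection converges, when time is sped up, to a Langevin type diffusion. In this paper we give a short proof of their theorem. Dividing the state by the scale makes the noise additive, and the chain can then be compared with the diffusion path by path, using only the inequalities of Doob and Gronwall. No tightness argument, martingale problem or general diffusion limit theorem is needed. The proof also gives a rate, removes the growth condition on the target for the adaptive chain, and works in every dimension.
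\end{abstract}

\section{Introduction}
\label{intro}

Markov Chain Monte Carlo (MCMC) methods sample from a density $\psi(\cdot)$ by running a Markov chain that leaves it invariant. In the random walk Metropolis-Hastings (MH) algorithm, a chain at $x$ proposes $y=x+\theta\epsilon$, with $\epsilon$ standard Normal, and moves there with probability $\min\{1,\psi(y)/\psi(x)\}$. How well this works depends on the tuning parameter $\theta$. Roberts, Gelman and Gilks (1997) \cite{RGG} found its optimal value for product targets in high dimension. Adaptive algorithms, such as that of Haario, Saksman and Tamminen (2001) \cite{HST}, learn the proposal from the past of the chain instead.

Gelfand and Mitter (1991) \cite{GM} proved that in a fixed dimension the non-adaptive chain converges to a Langevin diffusion as its steps shrink; see also Choi \cite{Choi}. Basak and Biswas \cite{BB} obtained the corresponding limit for an adaptive chain, where $\theta$ becomes a second coordinate of the diffusion. They compute five infinitesimal drift and covariance coefficients and appeal to the convergence theorem of Stroock and Varadhan \cite{SV}, which rests on tightness in path space and on the martingale problem. We know of no other proof for the adaptive chain.

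In this paper we prove their theorem directly, by following the process
\[
Z=\frac{1}{\theta}\,(X,1)
\]
in place of the state and scale $(X,\theta)$. In these coordinates the chain is a random walk plus a sum of small corrections. The random walk is a Brownian motion observed on a grid. The corrections obey a law of large numbers, because rejections are rare. So only one mean has to be computed, and the rest is the argument that Euler's method converges for an ordinary differential equation.

The contribution here is this choice of coordinates and the short proof that it allows. The tools are known. A change of variables that makes the noise additive is in the spirit of Lamperti \cite{Lamperti}, and the coordinate $1/\theta$ is used in \cite{BB2} to study the limiting equation. Mattingly, Pillai and Stuart \cite{MPS} and Pillai, Stuart and Thi\'ery \cite{PST} exploit additive noise for non-adaptive chains, together with a martingale invariance principle, which we do not need. Driving a Metropolis chain by the increments of the limiting Brownian motion is done, for example, by Gao \textit{et al}.\ \cite{Gao}, who then use mean square estimates for the stochastic Euler scheme. The Lipschitz property of the acceptance function is used as in \cite{RGG}. Our Proposition \ref{compare} is the usual fluid limit argument, see Darling and Norris \cite{DN}, with a forcing term added; we prove it in full.

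The paper is arranged as follows. Section \ref{defn} recalls the algorithm. Section \ref{approx} gives the comparison argument and the embedding in continuous time. Section \ref{main} contains the main Theorem and its proof, apart from one computation which is done in Section \ref{drift}. Section \ref{multi} treats multivariate targets and other proposals, and Section \ref{concl} concludes. Results of \cite{BB} are numbered as in its arXiv version.

\section{Definition of the Adaptive MCMC algorithm}
\label{defn}

Until Section \ref{multi} the target $\psi(\cdot)$ is a positive differentiable density on $\mR$, and
\[
g=\psi'/\psi \quad\mbox{is locally Lipschitz.}
\]
For the non-adaptive chain only, we also assume that
\begin{equation}
|g(x)|\le C(1+|x|). \label{growth}
\end{equation}
Both conditions are among the hypotheses of \cite{BB} (see Remark \ref{hyp}). Fix $q>0$.

\medskip
\textbf{Algorithm 1} (\cite{BB})\textbf{:}
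\begin{enumerate}
\item Start from $X_0=x_0\in\mR$ and $\theta_0>0$, with $k=1$.
\item Draw $\epsilon_k\sim N(0,1)$. Put $\xi_k=1$ with probability $\min\{1,\psi(X_{k-1}+\theta_{k-1}\epsilon_k)/\psi(X_{k-1})\}$, and $\xi_k=0$ otherwise.
\item Put $X_k=X_{k-1}+\theta_{k-1}\xi_k\epsilon_k$ and $\theta_k=\theta_{k-1}e^{(\xi_k-q)/\sqrt{k}}$.
\item Increase $k$ by one and return to step 2.
\end{enumerate}
The standard MCMC (SMCMC) algorithm keeps $\theta_k=\theta_0$.

\section{Diffusion Approximation}
\label{approx}

We first give a comparison result for equations with additive noise. Write $|\cdot|$ for the Euclidean norm, $[t]$ for the integer part of $t$, and $\|w\|_T=\sup_{t\le T}|w(t)|$.

Let $H\subset\mR^d$ be open and let $F:H\to\mR^d$ be Lipschitz on compact sets. Let $B$ and $Z$ be continuous processes and, on the same probability space, let $B_n$ and $Z_n$ be processes that are constant on each interval $[\fin,\fini)$. Suppose that $Z$ and $Z_n$ take values in $H$ and that
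\begin{equation}
Z_t=z_0+B_t+\int_0^tF(Z_s)\,ds,\qquad
Z_n(t)=z_0+B_n(t)+\sum_{0\le i<[nt]}\Delta_{n,i}. \label{pair}
\end{equation}
For each $n$ let $(\mF_{n,i})_{i\ge0}$ be a filtration such that $Z_n(\fin)$ is $\mF_{n,i}$-measurable and $\Delta_{n,i}$ is $\mF_{n,i+1}$-measurable.

\medskip
\noindent\textbf{Assumptions}
\begin{enumerate}
\item $\|B_n-B\|_T\to0$ in probability, for every $T$.
\item For every compact $K\subset H$ there are constants $\delta_n\to0$ such that, for all $i$, on the event $\{Z_n(\fin)\in K\}$,
\[
\bigl|\,nE(\Delta_{n,i}\mid\mF_{n,i})-F(Z_n(\fin))\bigr|\le\delta_n,\qquad
nE(|\Delta_{n,i}|^2\mid\mF_{n,i})\le\delta_n .
\]
\end{enumerate}

\begin{prop}
\label{compare}
Under Assumptions 1 and 2, $\|J(Z_n)-J(Z)\|_T\to0$ in probability, for every $T$ and every map $J:H\to\mR^d$ that is Lipschitz on compact sets.
\end{prop}

\textbf{Proof.} For a compact $K\subset H$ and $\rho>0$, let $A$ be the event that $K$ contains the closed ball of radius $\rho$ about $Z_t$ for every $t\le T$. Since $Z$ is continuous and stays in $H$, we can choose $K$ and $\rho$ to make $P(A)$ as close to 1 as we wish. Let $L$ be both a bound and a Lipschitz constant for $F$ on $K$, and put
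\[
R_k=\sum_{i<k}\mathbf{1}\{Z_n(\fin)\in K\}\Bigl(\Delta_{n,i}-\tfrac1nF(Z_n(\fin))\Bigr),\qquad k\le nT.
\]
By Assumption 2, subtracting from each term its conditional mean changes $R_k$ by at most $T\delta_n$, and leaves a martingale with second moment at most $T\delta_n$. Doob's inequality gives
\begin{equation}
\Bigl(E\max_{k\le nT}|R_k|^2\Bigr)^{1/2}\le T\delta_n+2\sqrt{T\delta_n}. \label{doob}
\end{equation}
Hence $\eta_n:=\|B_n-B\|_T+\max_{k\le nT}|R_k|+L/n\to0$ in probability.

Now fix a sample point in $A$, and let $\tau$ be the first time at which $Z_n$ is outside $K$. For $t\le\min\{T,\tau\}$ every indicator in $R_{[nt]}$ equals 1, so (\ref{pair}) gives
\[
Z_n(t)-Z_t=B_n(t)-B_t+R_{[nt]}+\int_0^{[nt]/n}F(Z_n(s))\,ds-\int_0^tF(Z_s)\,ds .
\]
Thus $|Z_n(t)-Z_t|\le\eta_n+L\int_0^t|Z_n(s)-Z_s|\,ds$, and Gronwall's inequality gives $|Z_n(t)-Z_t|\le e^{LT}\eta_n$ for these $t$. If $e^{LT}\eta_n\le\rho$, then $\tau\le T$ would imply $Z_n(\tau)\in K$, which is false. So on $A\cap\{e^{LT}\eta_n\le\rho\}$ both paths stay in $K$ up to time $T$, and
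\begin{equation}
\|J(Z_n)-J(Z)\|_T\le L_J\,e^{LT}\eta_n, \label{bound}
\end{equation}
where $L_J$ is a Lipschitz constant for $J$ on $K$. Let $n\to\infty$ and then let $P(A)\to1$. \done

\subsection{Embedding of the AMCMC in continuous time}

The processes are those of \cite{BB}. Fix $n\ge1$ and put $h=1/\sqrt n$ and $q_n=1-qh$. Let $\epsilon_{n,i}\sim N(0,1)$ and $U_i\sim\mbox{Uniform}(0,1)$, $i\ge1$, be independent. The process $Y_n=(X_n,\theta_n)$ starts at $(x_0,\theta_0)$ and is constant on each $[\fin,\fini)$. If $Y_n(\fin)=(x,\theta)$ then, with $\epsilon=\epsilon_{n,i+1}$,
\begin{align}
X_n(\fini)&=x+h\theta\xi\epsilon,\qquad\mbox{where }\ \xi=\mathbf{1}\Bigl\{U_{i+1}\le\frac{\psi(x+h\theta\epsilon)}{\psi(x)}\Bigr\}, \label{X}\\
\theta_n(\fini)&=\theta\,e^{\kappa h(\xi-q_n)}. \label{theta}
\end{align}
The AMCMC is the case $\kappa=1$.

\subsection{Embedding of the SMCMC in continuous time}

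The SMCMC is the case $\kappa=0$ of (\ref{X}) and (\ref{theta}), in which $\theta_n(t)=\theta_0$ for all $t$. We keep $\kappa\in\{0,1\}$ in the formulas and treat both chains at once.

\section{Main Theorem}
\label{main}

The following contains Theorem 1 of \cite{BB}. Weak convergence is in the Skorokhod space of paths on $[0,\infty)$, and $W$ is a standard real Brownian motion. (The second Brownian coordinate written in \cite{BB} has coefficient zero.)

\begin{thm}
\label{thm1}
Let $g=\psi'/\psi$ be locally Lipschitz.
\begin{enumerate}
\item The AMCMC $Y_n=(X_n,\theta_n)$ converges weakly to the unique solution $Y=(X,\theta)$, started at $(x_0,\theta_0)$, of
\begin{equation}
dX_t=\frac{\theta_t^2}{2}\,g(X_t)\,dt+\theta_t\,dW_t,\qquad
d\theta_t=\theta_t\Bigl(q-\frac{\theta_t}{\sqrt{2\pi}}\,|g(X_t)|\Bigr)dt. \label{sde}
\end{equation}
\item If (\ref{growth}) holds, the SMCMC $X_n$ converges weakly to the unique solution, started at $x_0$, of
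\begin{equation}
dX_t=\frac{\theta_0^2}{2}\,g(X_t)\,dt+\theta_0\,dW_t. \label{sde0}
\end{equation}
\end{enumerate}
Both solutions exist for all time.
\end{thm}

\textbf{Proof.} Put $m(v)=|v|/\sqrt{2\pi}$, and in part 2 put $Y_t=(X_t,\theta_0)$. In both parts we then have $d\theta_t=\kappa\theta_t\bigl(q-m(\theta_tg(X_t))\bigr)dt$.

\medskip
\textit{Step 1: The limit exists.} By It\^o's theorem \cite[Chapter IV]{IW}, an SDE with locally Lipschitz coefficients has a unique strong solution up to its explosion time $\zeta$, and $\zeta=\infty$ if the coefficients grow at most linearly. This settles (\ref{sde0}). For (\ref{sde}) apply the theorem to $(X,\log\theta)$. For $t<\min\{\zeta,T\}$ the equation for $\theta$ gives $\theta_t\le\theta_0e^{qt}$ and
\begin{equation}
\int_0^t\theta_s^2\,m(g(X_s))\,ds=\theta_0-\theta_t+q\int_0^t\theta_s\,ds\le\theta_0e^{qT}. \label{budget}
\end{equation}
(For a Normal target a bound of this kind is in \cite{BB2}.) So the drift part of $X$ is bounded on this interval. The paths of $\int\theta\,dW$ are also bounded there, since the integrand is bounded. Hence $X$ is bounded, and then so is the derivative of $\log\theta$. Thus $\zeta>T$ almost surely, for every $T$.

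\medskip
\textit{Step 2: The diffusion in new coordinates.} Let $H=\mR\times(0,\infty)$ and
\[
J(x,\theta)=\frac1\theta\,(x,1).
\]
This is a smooth map of $H$ onto itself, and it is its own inverse. For $z=J(x,\theta)$ put $G(z)=\theta g(x)$, and for $v\in\mR$ write $\bar v=(v,0)$. Let $Z=J(Y)$. As $\theta_t$ is continuously differentiable in $t$, the product rule has no It\^o correction and gives $dZ_t=\theta_t^{-1}(d\bar X_t-Z_t\,d\theta_t)$. That is,
\begin{equation}
dZ_t=d\bar W_t+F(Z_t)\,dt,\qquad F(z)=\tfrac12\bar G(z)+\kappa\bigl(m(G(z))-q\bigr)z. \label{F}
\end{equation}
The function $F$ is Lipschitz on compact subsets of $H$.

\medskip
\textit{Step 3: The chain in new coordinates.} Take $\epsilon_{n,i}=\sqrt n\,(W_{i/n}-W_{(i-1)/n})$, with the $U_i$ independent of $W$. This does not change the law of $Y_n$. Let $\mF_{n,i}$ be generated by the first $i$ pairs $(\epsilon_{n,j},U_j)$, and let $Z_n=J(Y_n)$. Write $r=1-\xi$ for the indicator of a rejection. By (\ref{X}) and (\ref{theta}), one step takes $Z_n$ from $z$ to
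\begin{equation}
e^{\kappa(hr-qh^2)}\bigl(z+h(1-r)\bar\epsilon\bigr)=:z+h\bar\epsilon+\Delta. \label{step}
\end{equation}
Therefore (\ref{pair}) holds with $B_t=\bar W_t$ and $B_n(t)=\bar W_{[nt]/n}$. Assumption 1 holds because $W$ is continuous. In Section \ref{drift} we show that, uniformly for $z$ in a compact subset of $H$,
\begin{equation}
nE\Delta=F(z)+O(h),\qquad nE|\Delta|^2=O(h). \label{moments}
\end{equation}
This is Assumption 2. Since $J(Z_n)=Y_n$ and $J(Z)=Y$, Proposition \ref{compare} gives $\|Y_n-Y\|_T\to0$ in probability for every $T$. This implies weak convergence. \done

\section{Drift and remainder of one step}
\label{drift}

We prove (\ref{moments}). Let $z=J(x,\theta)$ range over a compact set $K\subset H$, and write $G=G(z)$. The constants in $O(\cdot)$ depend only on $K$, $\psi$ and $q$.

\subsection{The rejection probability}

Put $v=h\theta\epsilon$ and $f(u)=\max\{1-e^u,0\}$, so that $E(r\mid\epsilon)=f\bigl(\log\psi(x+v)-\log\psi(x)\bigr)$. The function $f$ is 1-Lipschitz, and $|f(u)-u^-|\le u^2/2$, where $u^-=(|u|-u)/2$. For $|v|\le1$ we have $\log\psi(x+v)-\log\psi(x)=g(x)v+O(v^2)$, because $g$ is locally Lipschitz, and so $E(r\mid\epsilon)-(g(x)v)^-=O(v^2)$. For $|v|>1$ this difference is at most $1+|g(x)v|=O(|v|)$ in absolute value. Hence
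\begin{equation}
E(r\mid\epsilon)=h\,(G\epsilon)^-+O\bigl(\min\{h|\epsilon|,\,h^2|\epsilon|^2\}\bigr). \label{reject}
\end{equation}
In particular $E(r\mid\epsilon)=O(h|\epsilon|)$.

\subsection{$E\Delta$ and $E|\Delta|^2$}

By (\ref{step}), $\Delta=(e^{-\kappa qh^2}-1)(z+h\bar\epsilon)$ if $r=0$, and $\Delta=(e^{\kappa(h-qh^2)}-1)z-h\bar\epsilon$ if $r=1$. In both cases
\begin{equation}
\Delta=hr\,(\kappa z-\bar\epsilon)-\kappa qh^2z+O\bigl(h^2r+h^3(1+|\epsilon|)\bigr). \label{expand}
\end{equation}
Since $\epsilon$ is symmetric, odd functions of it have mean zero, and so
\begin{equation}
E(G\epsilon)^-=\tfrac12E|G\epsilon|=m(G),\qquad
E\bigl(\epsilon\,(G\epsilon)^-\bigr)=-\tfrac12E\bigl(\epsilon\,(G\epsilon)\bigr)=-\tfrac12G. \label{sym}
\end{equation}
Take expectations in (\ref{expand}), using (\ref{reject}), (\ref{sym}) and $nh^2=1$. This gives
\[
nE\Delta=\kappa\,m(G)z+\tfrac12\bar G-\kappa qz+O(h)=F(z)+O(h).
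\]
Also (\ref{expand}) gives $|\Delta|=O\bigl((hr+h^2)(1+|\epsilon|)\bigr)$, so that
\[
nE|\Delta|^2=O\Bigl(E\bigl((r+h^2)(1+|\epsilon|^2)\bigr)\Bigr)=O(h).
\]
This proves (\ref{moments}), and the proof of Theorem \ref{thm1} is complete. \done

\begin{rmk}
\label{rate}
The proof gives a rate. Here $\delta_n=O(n^{-1/2})$, and $\|B_n-B\|_T=O(n^{-1/3})$ almost surely by the H\"older continuity of $W$. So (\ref{doob}) and (\ref{bound}) show that $n^{1/4}\|Y_n-Y\|_T$ is bounded in probability. The same exponent is obtained in \cite{Gao} for non-adaptive spin dynamics.
\end{rmk}

\begin{rmk}
\label{hyp}
Remark 2 of \cite{BB} asks that the coefficients of the limit be locally Lipschitz and of linear growth. Putting $\theta=1$ in the drift of $X$ shows that this implies our two conditions on $g$.

Two variants mentioned in \cite{BB} are also covered. If only $\sqrt n(1-q_n)\to q$, then $q$ becomes $q+o(1)$ in (\ref{step}), which adds $o(1)$ to $nE\Delta$. If $\psi$ vanishes outside an open interval $I$, with $\psi>0$ and $g$ locally Lipschitz on $I$, non-explosion means that $Y$ stays in $I\times(0,\infty)$. Under that hypothesis Step 1 is not needed. The rest holds with $H=J(I\times(0,\infty))$, and with the threshold $|v|\le1$ before (\ref{reject}) replaced by a small one depending on $K$.
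\end{rmk}

\section{Multi-dimensional target distribution}
\label{multi}

Now let $\psi(\cdot)$ be a positive differentiable density on $\mR^p$, and let $g=\nabla\log\psi$. Define $Y_n$ by (\ref{X}) and (\ref{theta}) with $\kappa=1$, where the $\epsilon_{n,i}$ are independent copies of a random vector $\epsilon$ in $\mR^p$.

\begin{thm}
\label{thm2}
Let $g$ be locally Lipschitz. Suppose that $\epsilon$ and $-\epsilon$ have the same law, with a finite nonsingular covariance matrix $\Sigma$, and put $m(v)=\frac12E|v^T\epsilon|$. Then $Y_n$ converges weakly to the unique solution, started at $(x_0,\theta_0)$, of
\[
dX_t=\frac{\theta_t^2}{2}\,\Sigma g(X_t)\,dt+\theta_t\,dW_t,\qquad
d\theta_t=\theta_t\bigl(q-\theta_t\,m(g(X_t))\bigr)dt,
\]
where $W$ is a Brownian motion with covariance $\Sigma$. The solution exists for all time.
\end{thm}

For $\epsilon\sim N_p(\mathbf{0},\mathbf{I}_p)$ we have $v^T\epsilon\sim N(0,|v|^2)$, so $m(v)=|v|/\sqrt{2\pi}$. This case is Theorem 2 of \cite{BB}, without the growth condition and without the requirement that $\nabla\psi$ have only finitely many zeros.

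\medskip
\textbf{Proof.} Since $\Sigma$ is nonsingular, $m$ is a norm on $\mR^p$. So $m$ is Lipschitz and $|\Sigma v|\le Cm(v)$, and (\ref{budget}) excludes explosion as before. Read Steps 2 and 3 and Section \ref{drift} with $H=\mR^p\times(0,\infty)$ and with $G^T\epsilon$ for $G\epsilon$. The term $\frac12G$ in (\ref{F}) and (\ref{sym}) becomes $\frac12\Sigma G$. For Normal $\epsilon$ nothing else changes.

For other laws of $\epsilon$ there are two further changes. The first is the coupling. By Donsker's theorem the walks $S_n(t)=h\sum_{i\le[nt]}\epsilon_{n,i}$ converge weakly to the continuous process $W$. By Skorokhod's representation theorem they can be realized on one probability space with $\|S_n-W\|_T\to0$ almost surely for every $T$ (see \cite{EK} for both results). Take the $U_i$ independent of these processes and put $B_n=\bar S_n$. Then Assumption 1 holds.

The second is the size of the errors. By dominated convergence,
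\[
\gamma_n:=h+E\bigl((1+|\epsilon|^2)\min\{1,h|\epsilon|\}\bigr)\to0 .
\]
The error terms of (\ref{reject}) and (\ref{expand}) contribute $O(\gamma_n)$ to $nE\Delta$. Since $E(r\mid\epsilon)=O(\min\{1,h|\epsilon|\})$, we also have $nE|\Delta|^2=O(\gamma_n)$. So Assumption 2 holds, and Proposition \ref{compare} applies. \done

\section{Conclusion}
\label{concl}

Measured in units of its own tuning parameter, the AMCMC of \cite{BB} is a random walk with a correction of vanishing variance. Its diffusion limit therefore follows from the one-step expansion (\ref{expand}) and a pathwise Gronwall estimate. The only facts about SDEs that are used are It\^o's existence and uniqueness theorem, which is needed to state the result, and the product rule. One argument serves for the adaptive and the standard chain, in every dimension. Combined with Donsker's theorem it also covers symmetric multivariate proposals other than the Normal, which were left aside in \cite{BB}.

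\end{document}
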